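# Stable Barycenters and Costs to Move for Quasiconvex Minimization on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a compact convex set with nonempty interior in an $n$-dimensional Hadamard manifold. We prove a sharp Jensen inequality for nonnegative lower semicontinuous quasiconvex functions. For every $A>2^n$ there is a Wasserstein-Lipschitz map $S$ from probability measures to $X$ with $f(S(\mu))\le A\int f\,d\mu$ for all such $f$, and no Lipschitz map achieves $A<2^n$. We then study an agent who faces a sequence of such objectives and pays the distance it moves. Against any trajectory chosen in hindsight, a deterministic rule pays at most $2^n+\varepsilon$ times its losses plus a constant, depending on $X$ and $\varepsilon$, times its length. The number $2^n$ is optimal. A randomized rule with a fixed factor $A\ge1$ on the losses still needs a factor at least $c(A)\,2^{n/(26A)}$ on the length.

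**Keywords:** Quasiconvex Function, Hadamard Manifolds, Barycenter, Cost to Move, Lipschitz Selection, Online Optimization.

## 1 Introduction

The proximal point method was brought to Hadamard manifolds by Ferreira and Oliveira [10] for convex objectives, and by Papa Quiroz and Oliveira [15] for quasiconvex ones. Baygorrea, Papa Quiroz and Maculan [3] allowed errors in the iteration and proved convergence to critical points. Following Attouch and Soubeyran [2], they read the method as the behavior of an agent with convex preferences who pays a cost to move.

In this paper we ask how well such an agent can do when its preferences change. Let $X$ be a nonempty compact convex subset of an $n$-dimensional Hadamard manifold $M$. Let $\mathcal Q(X)$ be the class of proper lower semicontinuous quasiconvex functions $f:X\to[0,+\infty]$. The agent starts at $x^0\in X$. At step $k$ it sees $f_k\in\mathcal Q(X)$ and chooses $x^k\in X$.

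Its rule has **guarantee $(A,B)$** if there is a constant $D$ such that

$$\sum_{k=1}^T\big[f_k(x^k)+d(x^k,x^{k-1})\big]\le A\sum_{k=1}^T f_k(y^k)+B\sum_{k=1}^T d(y^k,y^{k-1})+D \tag{1.1}$$

for all $T$, all $f_1,\dots,f_T$, and all paths $(y^k)$ in $X$ with $y^0=x^0$. For a randomized rule, the $f_k$ are fixed in advance and the left side is an expectation.

For convex objectives in $\mathbb R^n$, this is the chasing problem of Friedman and Linial [11]. It was solved by Bubeck et al. [7], and with linear dependence on $n$ by Argue et al. [1] and Sellke [18]. Sellke's bounds, applied to $f_k/n$, give the guarantee $(2,2n)$, and Christianson [8] showed that order $n$ is necessary. For arbitrary objectives there is no finite guarantee [4, 6]. The results we know for quasiconvex objectives assume a growth condition, as in Goel et al. [12].

The obstacle is averaging. Barycenters are Lipschitz in the measure and satisfy Jensen's inequality for convex functions [20], but they give no such bound for quasiconvex ones. Centerpoints [16, 17] satisfy $f(x)\le(n+1)\int f\,d\mu$ for all $f\in\mathcal Q(X)$, but they are unstable. We prove three results, in which the negative statements assume that $X$ has nonempty interior.

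- **Stability raises the constant from $n+1$ to $2^n$.** For each $A>2^n$ there is a Lipschitz barycenter satisfying Jensen's inequality on $\mathcal Q(X)$ with constant $A$. For $A<2^n$ there is none, and in Euclidean space not even a continuous one (Theorems 3.1 and 5.1).

- **The same constant governs costs to move.** A deterministic rule has guarantee $(2^n+\varepsilon,B)$ with $B=B(X,\varepsilon)$, and none has $A<2^n$ (Theorems 4.1 and 5.1). The positive results also hold on all of $\mathbb R^n$ (Corollary 4.1).

- **Randomization leaves an exponential price.** For fixed $A\ge1$, every randomized guarantee $(A,B)$ has $B\ge c(A)\,2^{n/(26A)}$ (Theorem 5.2).

The upper bounds rest on the Euclidean selection theorem of Fefferman and Shvartsman [9], in which $2^n$ is the sharp finiteness number. The first step of Proposition 3.1 adapts an argument of Shvartsman [19]. Averaging over tilts of a work function is Sellke's idea [18], and is related to the perturbed leader method [14]. Comparing a rule with an average of paths is classical [4].

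Section 2 collects preliminaries, and Section 3 constructs the barycenter. Section 4 defines and analyzes the algorithm, and Section 5 proves the lower bounds. Section 6 gives an application to demand theory.

## 2 Some Basic Facts on Convexity and Selections

We write $\log_x=\exp_x^{-1}$. The space $\mathcal P(X)$ of Borel probability measures on $X$ is compact for the $1$-Wasserstein distance $d_W$. We use the following standard facts [5, 20].

**(F1)** The map $\log_x$ is $1$-Lipschitz, and $d$ is convex on $M\times M$. The function $\frac12d^2(\cdot,y)$ is smooth, has gradient $-\log_xy$ at $x$, and has second derivative at least $1$ along unit speed geodesics.

**(F2)** The barycenter $\operatorname{bar}\mu$ is the unique $x$ with $\int\log_xy\,d\mu(y)=0$. It lies in every closed convex set of full measure, and $d(\operatorname{bar}\mu,\operatorname{bar}\nu)\le d_W(\mu,\nu)$.

Given sets $K_z$ indexed by a pseudometric space $(Z,\rho)$, a *selection* is a map $g$ with $g(z)\in K_z$.

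**Theorem 2.1** (Helly; see [13]). *If every $n+1$ members of a family of compact convex subsets of $M$ have a common point, then all members do.*

**Theorem 2.2** ([9, Theorem 1.2]). *There is $\Gamma=\Gamma(n)\ge1$ with the following property. Let $K_z\subset\mathbb R^n$, $z\in Z$, be nonempty compact convex sets. If every subset of $Z$ with at most $2^n$ points has a $\lambda$-Lipschitz selection, then $Z$ has a $\Gamma\lambda$-Lipschitz selection.*

**Lemma 2.1** *Let $(I,\rho)$ be a pseudometric space with at least $2$ and at most $m$ points.*

*(i) $I$ splits into two nonempty parts at mutual distance at least $\operatorname{diam}I/m$.*

*(ii) $I$ can be listed as $z_1,z_2,\dots$ so that $\sum_{l=i}^{j-1}\rho(z_l,z_{l+1})\le m^2\rho(z_i,z_j)$ for $i<j$.*

**Proof.** If the diameter is zero, any split works. Otherwise the distances from an endpoint of a diameter leave a gap of length at least $\operatorname{diam}I/m$, which proves (i).

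For (ii), split repeatedly and list each first part before the second. The smallest part containing $z_i$ and $z_j$ contains all points listed between them, and its diameter is at most $m\rho(z_i,z_j)$. ∎

**Lemma 2.2** *Let $o\in\operatorname{int}X$, let $K\subset T_oM$ be compact and convex, and let $U\supset K$ be open. For all small $\sigma>0$ there is a compact convex $K^\sigma\subset X$ with $\exp_o(\sigma K)\subset K^\sigma$ and $\log_oK^\sigma\subset\sigma U$.*

**Proof.** We may assume $K\neq\emptyset$. Each point outside $K$ is missed by some closed ball that has $K$ in its interior. By compactness, finitely many such balls $\bar B(q_i,R_i)$ have intersection contained in $U$. Put

$$K^\sigma=X\cap\bigcap_i\bar B(\exp_o\sigma q_i,\sigma R_i).$$

The second inclusion follows from (F1). The first holds because $d(\exp_o\sigma v,\exp_o\sigma w)/\sigma\to|v-w|$ uniformly on bounded sets. ∎

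## 3 A Stable Barycenter on Hadamard Manifolds

We first transfer Theorem 2.2 to $X$.

**Proposition 3.1** *Let $(Z,\rho)$ be a totally bounded pseudometric space, and let $K_z\subset X$ be nonempty compact convex sets. If every subset of $Z$ with at most $2^n$ points has a $1$-Lipschitz selection, then $Z$ has a Lipschitz selection.*

**Proof.** *Step 1: finite sets.* We show that every set $I$ of at most $m$ points has a $\gamma_m$-Lipschitz selection, where $\gamma_m=1$ for $m\le2^n$ and $\gamma_m=4m\gamma_{m-1}$ afterwards.

Let $|I|=m>2^n$ and $\gamma=\gamma_{m-1}$. Split $I$ by Lemma 2.1(i), keep a largest part, and continue. This gives $I=I_0\supset\dots\supset I_q=\{v\}$ with $q\ge n+1$. Put $J_j=I_{j-1}\setminus I_j$ and $A_0=K_v$. For $j\ge1$, let $A_j$ be the set of $u\in X$ for which some $\gamma$-Lipschitz selection $g$ on $J_j$ satisfies

$$d(u,g(s))\le2\gamma\rho(v,s)\qquad(s\in J_j).$$

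These sets are compact, and they are convex by (F1).

Any $q$ of them meet. If $A_j$ with $j\ge1$ is omitted, take a $\gamma$-Lipschitz selection $g$ on $I\setminus J_j$ and put $u=g(v)$. If $A_0$ is omitted, take one on $I\setminus\{v\}$ and put $u=g(w)$, where $w$ is nearest to $v$.

By Theorem 2.1, all the sets contain a point $u$. Join the corresponding selections and set $g(v)=u$. For $s\in J_j$ and $t\in I_j$,

$$d(g(s),g(t))\le4\gamma\operatorname{diam}I_{j-1}\le4m\gamma\,\rho(s,t).$$

*Step 2: localization.* Put $\gamma=\gamma_{(n+1)2^n}$ and $\theta=1/(4\Gamma)$. For $u\in X$ define

$$\Theta_u(x,y)=\log_ux+d(\log_u)_x(\log_xy)\in T_uM.$$

We have $\Theta_u(u,y)=\log_uy$ and $\Theta_u(x,x)=\log_ux$. Hence $\partial_y\Theta_u=\mathrm{id}$ and $\partial_x\Theta_u=0$ at $(u,u)$. By compactness there is $R>0$ such that, for every $u\in X$:

- on $\bar B(u,2R)^2$, the map $\Theta_u$ is $\theta$-Lipschitz in $x$ and $2$-Lipschitz in $y$;
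- $\exp_u$ is $2$-Lipschitz on the ball $E\subset T_uM$ of radius $2R$.

Let $Z'\subset Z$ have diameter at most $r=R/\gamma$. For nonempty $I\subset Z'$ with $|I|\le2^n$, consider the points $u\in X$ such that some $\gamma$-Lipschitz selection on $I$ takes values in $\bar B(u,R)$. They form a compact convex set, and any $n+1$ of these sets meet by Step 1. Fix a point $u$ in all of them, and put $K'_z=K_z\cap\bar B(u,R)$.

*Step 3: a fixed point.* Let $Z''\subset Z'$ be finite and $\lambda=4\Gamma\gamma$. Let $\mathcal G$ be the compact convex set of $\lambda$-Lipschitz maps $Z''\to E$. For $g\in\mathcal G$ put

$$x_z=\exp_ug(z),\qquad F_g(z)=\operatorname{conv}\Theta_u(x_z,K'_z).$$

Then $F_g(z)\subset E$, since $|\Theta_u(x_z,y)|\le R+2\theta R$ for $y\in K_z'$.

On any $2^n$ points, a $\gamma$-Lipschitz selection $y_z\in K'_z$ gives the selection $\Theta_u(x_z,y_z)$ of $F_g$. Its Lipschitz constant is at most $2\theta\lambda+2\gamma=\lambda/\Gamma$. By Theorem 2.2, $F_g$ has selections in $\mathcal G$. These form a convex set, and the resulting correspondence has closed graph. Kakutani's theorem gives $g$ with $g(z)\in F_g(z)$ for all $z$.

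Since $d(\log_u)_{x_z}$ is invertible, this says that $0\in\operatorname{conv}\log_{x_z}K'_z$. By (F2), $x_z\in K'_z$. Thus $Z''$ has a $2\lambda$-Lipschitz selection, and by Tychonoff's theorem so does $Z'$.

*Step 4: gluing.* Cover $Z$ by finitely many balls $B(z_i,r/4)$, and let $g_i$ be a $2\lambda$-Lipschitz selection on $B(z_i,r/2)$. Normalize the functions $(r/2-\rho(\cdot,z_i))_+$ to a Lipschitz partition of unity $(w_i)$. Put

$$g(z)=\operatorname{bar}\sum_iw_i(z)\delta_{g_i(z)}.$$

By (F2), $g(z)\in K_z$ and

$$d(g(z),g(z'))\le2\lambda\rho(z,z')+\operatorname{diam}X\sum_i|w_i(z)-w_i(z')|.\qquad∎$$

**Theorem 3.1** *Let $0<\alpha<2^{-n}$. There is a Lipschitz map $S:\mathcal P(X)\to X$ such that $S(\mu)\in K$ whenever $K\subset X$ is compact and convex with $\mu(K)\ge1-\alpha$. Consequently*

$$f(S(\mu))\le\frac1\alpha\int f\,d\mu\qquad\text{for all }f\in\mathcal Q(X). \tag{3.1}$$

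**Proof.** Put $\delta=(2^{-n}-\alpha)/2$. Let $Z$ be the set of pairs $(\mu,K)$ as in the statement, with the totally bounded pseudometric $\rho=4^n\delta^{-1}d_W$.

Take at most $2^n$ pairs $(\mu_i,K_i)$, listed as in Lemma 2.1(ii). Gluing optimal couplings gives random points $Y_i\sim\mu_i$ with $\mathbb E\,d(Y_i,Y_{i+1})=d_W(\mu_i,\mu_{i+1})$. With probability at least $1-2^n(\alpha+\delta)>0$,

$$Y_i\in K_i\quad\text{and}\quad d(Y_i,Y_{i+1})\le d_W(\mu_i,\mu_{i+1})/\delta\qquad\text{for all }i.$$

Such an outcome is a $1$-Lipschitz selection. Proposition 3.1 therefore gives a Lipschitz selection on $Z$. Pairs with the same $\mu$ are at distance zero, so its value depends only on $\mu$.

For (3.1), take $K=\{f\le\alpha^{-1}\int f\,d\mu\}$ and use Markov's inequality. ∎

## 4 Definition of the Problem and the Algorithm

We seek a rule satisfying (1.1). Past costs are summarized by a function $W$ on $X$. The minimizers of randomly tilted copies of $W$ define a measure, but this measure need not move slowly in $d_W$. We therefore need a second version of Theorem 3.1.

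For $x\in X$ and $v\in T_xM$ with $|v|\le1$, put $\ell_{x,v}(y)=\langle v,\log_xy\rangle$.

**Lemma 4.1** *There are a constant $C_0>0$ and a random $1$-Lipschitz function $\omega$ on $X$ such that $\mathbb E\,\omega(y)=0$ for all $y$ and*

$$\mathbb P\Big(\omega+\sum_it_i\ell_{x_i,v_i}\in E\Big)\ge\mathbb P(\omega\in E)-C_0\sum_i|t_i|$$

*for all finite sums and all Borel sets $E\subset C(X)$.*

**Proof.** Let $\psi:M\to\mathbb R^n$ be a small multiple of some $\log_o$, so that $\psi$ is $1$-Lipschitz and $\psi(X)\subset(-1,1)^n$. Enumerate the functions $\cos\langle\nu,\psi\rangle$ and $\sin\langle\nu,\psi\rangle$, $\nu\in\mathbb Z^n$, as $e_j$, with frequencies $\nu_j$. Choose $a_j=c(1+|\nu_j|)^{-n-2}$ with $\sum a_j(1+|\nu_j|)\le1$. Put $\omega=\sum a_jU_je_j$, where the $U_j$ are independent and uniform on $[-1,1]$.

After multiplication by a fixed cutoff, the functions $\ell_{x,v}\circ\psi^{-1}$ extend to smooth periodic functions, with bounds on all derivatives that are uniform in $(x,v)$. Hence $\ell_{x,v}=\sum b_je_j$ on $X$ with $|b_j|\le C(1+|\nu_j|)^{-2n-3}$, and so $\sum|b_j|/a_j\le C_0$.

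Adding $t\ell_{x,v}$ to $\omega$ shifts $U_j$ by $tb_j/a_j$. This changes the law of $(U_j)$ by at most $C_0|t|$ in total variation. ∎

Let $\mathcal L$ be the set of $1$-Lipschitz functions on $X$. Define

$$G_W(\omega)=\min_X(W+\omega),\qquad\Delta(W,W')=\min_{c\in\mathbb R}\mathbb E\,|G_W-G_{W'}-c|.$$

The pseudometric $\Delta$ is totally bounded on $\mathcal L$, by the Arzelà–Ascoli theorem. Fix $0<\alpha<2^{-n}$. Call a compact convex $K\subset X$ *admissible for $W$* if, with probability at least $1-\alpha$, it contains a minimizer of $W+\omega$.

**Proposition 4.1** *There are $C_1>0$ and a map $\mathcal S:\mathcal L\to X$, which is $C_1$-Lipschitz for $\Delta$, such that $\mathcal S(W)$ lies in every set admissible for $W$.*

**Proof.** Put $\delta=(2^{-n}-\alpha)/4$ and $\eta=\delta/(2^nC_0)$. Take $N\le2^n$ admissible pairs $(W_i,K_i)$, listed as in Lemma 2.1(ii), and set

$$\Delta_i=\Delta(W_i,W_{i+1}),\qquad r_i=2\Delta_i/(\delta\eta).$$

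It suffices to find $u_i\in K_i$ with $d(u_i,u_{i+1})\le r_i$. Proposition 3.1, with $\rho=2\cdot4^n\Delta/(\delta\eta)$, then applies as in Theorem 3.1.

Let $(u_i)$ minimize the $C^1$ function $\frac12\sum_i(d(u_i,u_{i+1})-r_i)_+^2$ over $\prod K_i$. Write $d_i=d(u_i,u_{i+1})$ and $\lambda_i=(d_i-r_i)_+$, with $\lambda_0=\lambda_N=0$.

If $\lambda_i>0$, let $p_i$ and $p_i'$ be the initial and final unit tangents of the geodesic from $u_i$ to $u_{i+1}$. Put $a_i=\ell_{u_i,p_i}$ and $b_i=\ell_{u_{i+1},p_i'}$. Then (F1) gives $b_i\le a_i-d_i$. If $\lambda_i=0$, put $a_i=b_i=0$. Optimality gives

$$\lambda_{i-1}b_{i-1}(y)-\lambda_ia_i(y)\ge0\qquad(y\in K_i). \tag{4.1}$$

Let $D_i=G_{W_{i+1}}-G_{W_i}-c_i$, with $c_i$ chosen so that $\mathbb E|D_i|=\Delta_i$. Put $\omega_i=\omega+\eta\sum_{j<i}a_j$. By Lemma 4.1 and Markov's inequality, for each $i$ the following hold with probability at least $1-\alpha-3\delta$:

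- $W_i+\omega_i$ has a minimizer $z_i\in K_i$;
- $|D_j(\omega_i)|\le\Delta_j/\delta$ for $j\in\{i-1,i\}$ with $1\le j<N$.

Since $N(\alpha+3\delta)<1$, some $\omega$ satisfies these conditions for all $i$. Testing each minimum at the other minimizer gives

$$G_{W_i}(\omega_{i+1})\le G_{W_i}(\omega_i)+\eta a_i(z_i),\qquad G_{W_{i+1}}(\omega_i)\le G_{W_{i+1}}(\omega_{i+1})-\eta a_i(z_{i+1}).$$

Adding these inequalities, we obtain

$$a_i(z_{i+1})-a_i(z_i)\le\frac{D_i(\omega_{i+1})-D_i(\omega_i)}{\eta}\le r_i.$$

Now sum (4.1) with $y=z_i$:

$$0\le\sum_i\lambda_i\big(b_i(z_{i+1})-a_i(z_i)\big)\le\sum_i\lambda_i(r_i-d_i)=-\sum_i\lambda_i^2.$$

Hence every $\lambda_i$ vanishes. ∎

### 4.1 Algorithm

**Initialization:** Given $x^0\in X$ and $\varepsilon>0$, take $\mathcal S$ for $\alpha=(2^n+\varepsilon/2)^{-1}$. Put $\Lambda=2C_1/\varepsilon$ and $W_0=d(x^0,\cdot)$.

**Iterative step:** Given $f_k\in\mathcal Q(X)$, set

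$$W_k(y)=\min_{z\in X}\Big\{W_{k-1}(z)+\frac{f_k(z)}\Lambda+d(z,y)\Big\},\qquad x^k=\mathcal S(W_k).$$

**Theorem 4.1** *The algorithm satisfies (1.1) with $A=2^n+\varepsilon$, $B=A\Lambda$ and $D=0$.*

**Proof.** Each $W_k$ belongs to $\mathcal L$, and $W_k\ge W_{k-1}$. Write $G_k=G_{W_k}$ and $\tau_k=\mathbb E\,G_k$. The point $x^0$ minimizes $W_0+\omega$, so $\mathcal S(W_0)=x^0$ and $\tau_0=0$. Since $G_k\ge G_{k-1}$,

$$d(x^k,x^{k-1})\le C_1(\tau_k-\tau_{k-1}).$$

As $\omega$ is $1$-Lipschitz, $G_k(\omega)=\min_X(W_{k-1}+f_k/\Lambda+\omega)$. A point $z$ attaining this minimum also minimizes $W_k+\omega$, and it satisfies $f_k(z)\le\Lambda(G_k-G_{k-1})$. By Markov's inequality, the set

$$\{f_k\le\Lambda(\tau_k-\tau_{k-1})/\alpha\}$$

is admissible for $W_k$, so it contains $x^k$. The left side of (1.1) is therefore at most $(\Lambda/\alpha+C_1)\tau_T=A\Lambda\tau_T$.

Finally, $\omega$ has mean zero, so

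$$\tau_T\le W_T(y^T)\le\sum_k\Big[\frac{f_k(y^k)}\Lambda+d(y^k,y^{k-1})\Big].\qquad∎$$

**Corollary 4.1** *For $X=\mathbb R^n$ there is a deterministic rule with guarantee $(2^n+\varepsilon,B(n,\varepsilon))$ and $D=0$. Theorem 3.1 holds for compactly supported measures on $\mathbb R^n$, with a Lipschitz constant depending only on $n$ and $\alpha$.*

**Proof.** By scaling, the constants are the same on all balls $\bar B(x^0,R)$. For a fixed input, the outputs are defined and bounded for large $R$. For the rule this follows from (1.1), and for $S$ it holds because $S(\mu)$ lies in the convex hull of the support. Take limits along a fixed free ultrafilter on $R\in\mathbb N$, and use lower semicontinuity. ∎

## 5 Optimality Results

In this section $X$ has an interior point $o$, and we identify $T_oM$ with $\mathbb R^n$.

### 5.1 Barycenters and Deterministic Rules

**Theorem 5.1** *(a) For every Lipschitz map $S:\mathcal P(X)\to X$ there are $\mu$ and a compact convex $K\subset X$ with $\mu(K)\ge1-2^{-n}$ and $S(\mu)\notin K$. In particular, (3.1) fails for every constant below $2^n$. If $M=\mathbb R^n$, the same holds for every continuous $S$.*

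*(b) No deterministic rule has a guarantee $(A,B)$ with $A<2^n$.*

**Proof.** Fix $0<\theta<1$, put $\sigma_j=\sigma\theta^j$, and let $\xi_j(x)=(\log_ox)_j/\sigma_j$. For $a,s\in\{\pm1\}^n$ define the point $y^{a,s}$ by

$$\xi_j(y^{a,s})=\begin{cases}2^{j-1}s_j&\text{if }s_i=a_i\text{ for all }i<j,\\0&\text{otherwise.}\end{cases}$$

If $s\ne a$, then $\sum_ja_j\xi_j(y^{a,s})=-1$. For small $\sigma$ these points lie in $X$, and Lemma 2.2 gives compact convex sets $K_a\subset X$ such that

$$y^{a,s}\in K_a\quad(s\ne a),\qquad\sum_ja_j\xi_j\le-\tfrac12\ \text{ on }K_a. \tag{5.1}$$

Since $\exp_o$ is $2$-Lipschitz near $0$, we also have

$$d(y^{a,s},y^{a',s})\le2^{n+1}\sigma_{j+1}\qquad\text{if }a_i=a_i'\text{ for all }i<j. \tag{5.2}$$

(a) Let $\mu^a=2^{-n}\sum_s\delta_{y^{a,s}}$. Choose $\theta$ with $2^{n+1}\theta\operatorname{Lip}S<1/(2n)$. Select $a_1,a_2,\dots$ successively so that

$$a_j\,\xi_j\big(S(\mu^{(a_1,\dots,a_{j-1},1,\dots,1)})\big)\ge0.$$

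By (5.2), $a_j\xi_j(S(\mu^a))>-1/(2n)$ for each $j$. By (5.1), $S(\mu^a)\notin K_a$, although $\mu^a(K_a)\ge1-2^{-n}$. For the assertion about (3.1), take $f=\mathbf 1_{X\setminus K_a}$.

If $M=\mathbb R^n$, we may take $K_a$ to be the intersection of $X$ with the half-space in (5.1). Then any decreasing scales $\sigma_j$ are allowed, and we choose them successively by the uniform continuity of $S$.

(b) Maintain a sign vector $a$. Before step $k$, reverse each $a_j$ for which $a_j\xi_j(x^{k-1})<-1/(4n)$. Then (5.1) gives $d(x^{k-1},K_a)\ge\delta:=\sigma_n/(4n)$. Present the objective $f_k=\min\{\delta,d(\cdot,K_a)\}$. It is $1$-Lipschitz, so the step costs at least $\delta$. The total cost $\mathcal C$ therefore satisfies $\mathcal C\ge\delta T$.

Between two reversals of $a_j$, the rule travels at least $\sigma_j/(2n)$. By (5.2), each of the $2^n$ paths $k\mapsto y^{a,s}$ has length at most $n^22^{n+2}\theta\,\mathcal C+O(1)$. At each step only the path with $s=a$ incurs a loss, so some path has total loss at most $2^{-n}\delta T$. Now (1.1) gives

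$$\mathcal C\le\big(2^{-n}A+n^22^{n+2}\theta B\big)\mathcal C+O(1).$$

Let $T\to\infty$ and then $\theta\to0$. ∎

### 5.2 Randomized Rules

The preceding construction watches the agent, so it does not apply to randomized rules.

**Theorem 5.2** *For every $A\ge1$ there is $c(A)>0$, independent of $n$, $M$ and $X$, such that every randomized rule with guarantee $(A,B)$ has $B\ge c(A)\,2^{n/(26A)}$.*

The proof has two parts. First, we make it too expensive to follow any single one of $2^{O(B^2)}$ candidates, so the agent must use a mixture of them. Second, we use only $O(\log B)$ additional coordinates to expose that mixture without observing the agent.

A *game* consists of positive weights on the coordinates of a Euclidean space and a finite sequence of random draws, each with finitely many outcomes. The draws generate a fixed number of compact convex sets, possibly empty, called *requests*.

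A *strategy* starts at a point chosen before any draw. It answers each request with a point depending only on the draws made so far. A *benchmark* may depend on all the draws, but it starts at the origin and returns there. For either, let $e$ be the fraction of answers lying outside their requests, and let $l$ be the weighted $\ell_1$ length. Put

$$\operatorname{val}(\lambda)=\inf_{\text{strategies}}\mathbb E[e+\lambda l].$$

Suppose the coordinates are divided into *outer* and *inner* ones. To *repeat* a game $N$ times means to play $N$ independent copies in succession, with the inner weights divided by $N$. The cost is then the average of the costs of the copies, each computed with the original inner weights and $N$ times the outer weights.

**Lemma 5.1** *Fix a game, $\lambda,\delta>0$, $V\le1$, and a closed set $F$ of outer positions. Suppose $\mathbb E[e+\lambda l]\ge V$ for every strategy whose outer part is constant and in $F$. If the outer weights are large enough, then $\mathbb E[e+\lambda l]\ge V-\delta$ for every strategy whose outer part starts in $F$.*

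**Proof.** Otherwise, take strategies of cost below $V-\delta$, with outer weights tending to infinity. Their lengths are bounded on each of the finitely many outcomes. Each satisfies some request on some outcome, since its cost is below $1$. Hence all their positions are bounded, and a subsequence converges. The limit has constant outer part in $F$. Requests are closed, so its cost is at most $V-\delta$, a contradiction. ∎

**Proposition 5.1** *For every integer $r\ge1$ and $\varepsilon\in(0,1)$ there are $\beta\in(0,1/r]$ and $C$ with the following property. For all $B\ge2$ and $\lambda\in(0,1]$ there are a game of dimension at most $25(r-1)\log_2B+C$ and a benchmark such that*

*(a) the benchmark has $\mathbb E[e+Bl]\le(1+\varepsilon)\beta$;*

*(b) $\operatorname{val}(1)\ge(r-\varepsilon)\beta$;*

*(c) $\operatorname{val}(\lambda)\ge(1-\varepsilon)\beta$.*

**Proof.** For $r=1$, take dimension zero, one empty request, and $\beta=1$.

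Let $r\ge2$ and $\varepsilon'=\varepsilon/(4r)$. Fix an integer $m\ge24$ with $12\cdot2^{-m/8}\le\varepsilon'$. Let $\beta'$ be the constant for $(r-1,\varepsilon')$, and put

$$\kappa=2^m,\qquad\beta=\beta'/\kappa,\qquad\eta=\varepsilon'\beta.$$

These numbers do not depend on $B$ or $\lambda$. Let $R$ be the least odd integer at least $(128B/\eta)^2$, and set

$$L=\lceil128R/\eta\rceil,\qquad\theta=\frac1{4\sqrt R},\qquad T_0=4^LR.$$

*Step 1: candidates.* The candidates are the vectors $y\in\{\pm1\}^L$, placed at $p(y)=\sum_{i=1}^L4^iy_i$. The first coordinate of the game, also called $p$, has weight $\pi=16/(\theta LT_0)$.

The game has periods $t=1,\dots,T_0$. For each $i$, divide them into consecutive *$i$-blocks* of $4^i$ periods. Draw an independent fair sign at the start of each block, and let $s_i(t)$ be the sign of the $i$-block containing $t$. A candidate is *alive* in period $t$ if $\sum_is_i(t)y_i\ge\theta L$.

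*Step 2: tests.* We define integer functions $0\le h_j<2^{m_j}$ on the candidates. Start with $h_0=p+2\cdot4^L$, $m_0=2L+2$ and $v_0=1$.

While $m_j>m$, put $Q_j=2^{\lceil m_j/2\rceil}$ and $q_j=2^{\lceil m_j/8\rceil}$, and write $h_j=a+Q_jb$ with integers $0\le a,b<Q_j$. For a multiplier $g_j\in\{1,\dots,q_j\}$, set

$$z_j=(a,b,a^2,ab,b^2),\qquad h_{j+1}=a+g_jb,$$

$$m_{j+1}=\lceil m_j/2\rceil+\lceil m_j/8\rceil+1\le\tfrac34m_j,\qquad v_{j+1}=\frac{v_j}{3Q_j}.$$

At the first index $J$ with $m_J\le m$, let $z_J$ be the unit vector of $\mathbb R^\kappa$ with index $h_J$. Since $L=O(B^2)$,

$$J\le5\log_2B+O(1),\qquad\sum_{j<J}1/q_j\le\varepsilon'.$$

Take the game for $(r-1,\varepsilon')$ with parameters $\kappa B$ and $\lambda'=\min\{\lambda,v_J^2/\kappa^2\}$. Call it the *old game*, with weighted coordinates $u$ and value $\operatorname{val}'$. The new coordinates are $(p,z_0,\dots,z_J,u)$, which gives the stated dimension. Give the block $z_j$ a weight $\pi_j$, chosen so that $2B\sum_j\pi_j\max\|z_j\|_1\le\eta$.

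Define rounds and tests backwards in $j$.

- *Round $J$* draws $c$ uniformly from $\{0,\dots,\kappa-1\}$ and plays the old game. Each old request $K'$ is replaced by the convex hull of the points $(p(y),z_0(y),\dots,z_J(y),u)$, where $y$ is alive, $u\in\kappa K'$ if $h_J(y)=c$, and $u=0$ otherwise.
- *Test $j$* is Round $j$ repeated $N_j$ times, with outer coordinates $(p,z_0,\dots,z_j)$.
- *Round $j$*, for $j<J$, draws $g_j$ uniformly and plays Test $j+1$.

Each period consists of $N$ copies of Test $0$, and all weights except that of $p$ are finally divided by $NT_0$. We choose $N_J,\dots,N_0,N$ below, in this order. There are finitely many alive sets and multipliers, so each choice can be made uniformly in them.

*Step 3: the benchmark.* Group the $i$-blocks into consecutive runs of $R$ blocks, and let $y_i(t)$ be the majority sign of the run containing $t$. A sum of $R$ fair signs has mean absolute value at least $\sqrt R/2$, so $\mathbb E[s_i(t)y_i(t)]\ge2\theta$. These variables are independent over $i$. By Chebyshev's inequality, $y(t)$ fails to be alive with probability at most $16R/L\le\eta$.

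The benchmark uses the coordinates $p(y(t))$ and $z_j(y(t))$. When $h_J(y(t))=c$, it takes $u$ to be $\kappa$ times the old benchmark. Otherwise it takes $u=0$.

Its $p$ coordinate travels at most $2LT_0/R$, which contributes at most $128B/\sqrt R\le\eta$ to $Bl$. It sets and resets $z_j$ once in each Test $j$, and these moves contribute at most $\eta$ in total. Hence

$$\mathbb E[e+Bl]\le3\eta+(1+\varepsilon')\beta'/\kappa\le(1+\varepsilon)\beta.$$

This proves (a).

*Step 4: the cost of a test.* Put $\delta=\eta/(J+2)$. Suppose $(p,z_0,\dots,z_j)$ is constant during Round $j$. If this vector is not the mean of $(p(y),z_0(y),\dots,z_j(y))$ under some probability $\nu$ on the alive candidates, then $e=1$. We may therefore assume that such a $\nu$ exists.

For $j=J$, put $w_c=\nu(h_J=c)$, which is coordinate $c$ of $z_J$. If $w_c>0$, satisfying a request requires $u/(\kappa w_c)\in K'$. So at any movement price $\lambda_0$, the round costs at least

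$$\frac1\kappa\sum_{c:\,w_c>0}\operatorname{val}'(\lambda_0\kappa w_c). \tag{5.3}$$

Some $w_c$ is at least $1/\kappa$. For $\lambda_0=\lambda$, the quantity (5.3) is therefore at least $(1-\varepsilon')\beta$. In every copy of Round $J$, the outer weights are at least $N_J\min\{\pi,\pi_0,\dots,\pi_J\}$. Lemma 5.1, with $F$ the whole space, proves (c) once $N_J$ is large.

From now on the movement price is $1$. Let $F_0$ be the set of values of $p$ at distance at least $1$ from every alive $p(y)$. For $j\ge1$, let $F_j$ be the closed set of $(p,z_0,\dots,z_{j-1})$ satisfying

$$\zeta_3+2g\zeta_4+g^2\zeta_5-(\zeta_1+g\zeta_2)^2\ge v_j^2,\qquad\text{where }\zeta=z_{j-1},\ g=g_{j-1}.$$

In both cases, membership in $F_j$ forces the standard deviation $\operatorname{sd}_\nu h_j$ to be at least $v_j$. Define

$$V_J=(r-2\varepsilon')\beta-\delta,\qquad V_j=(1-1/q_j)V_{j+1}-\delta.$$

We claim that Test $j$ costs at least $V_j$ whenever $(p,z_0,\dots,z_{j-1})$ is constant and in $F_j$. By Lemma 5.1 with $N_j$ large, it suffices to prove the bound $V_j+\delta$ for one round in which $z_j$ is also constant.

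For $j=J$, we have $v_J^2\le\kappa^2(1-\max_cw_c)$. The second largest $w_c$ is therefore at least $v_J^2/\kappa^3$. Thus (5.3) is at least

$$\frac{\operatorname{val}'(1)+\operatorname{val}'(\lambda')}\kappa\ge(r-2\varepsilon')\beta.$$

For $j<J$ and distinct multipliers $g,g'$, expressing $b$ and then $h_j$ through $a+gb$ and $a+g'b$ gives

$$\operatorname{sd}_\nu h_j\le(1+2Q_j)\max\{\operatorname{sd}_\nu(a+gb),\ \operatorname{sd}_\nu(a+g'b)\}.$$

So for all but at most one value of $g_j$, the position lies in $F_{j+1}$. The claim follows by backward induction.

Apply Lemma 5.1 once more, with $N$ large, using only half of the weight of $p$. Each copy of Test $0$ that starts with $p\in F_0$ then costs at least

$$V:=V_0-\delta\ge(1-\varepsilon')(r-2\varepsilon')\beta-\eta.$$

*Step 5: following a candidate is expensive.* Call a period *successful* if some copy of Test $0$ in it starts with $p\notin F_0$. Let $\phi$ be the fraction of successful periods, and let $D_p$ be the distance traveled by $p$. Step 4 gives

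$$\mathbb E[e+l]\ge V(1-\mathbb E\phi)+\tfrac\pi2\,\mathbb ED_p. \tag{5.4}$$

In a successful period, let $\hat y(t)$ be the alive candidate within distance $1$ of $p$ at the start of the first such copy. Otherwise put $\hat y(t)=\hat y(t-1)$, with $\hat y(0)$ fixed. Distinct candidates satisfy

$$|p(y)-p(y')|\ge\max\Big\{8,\sum_{i:\,y_i\ne y_i'}4^i\Big\}.$$

Summing $4^i$ over all changes of all the signs $\hat y_i$ therefore gives at most $2D_p+4^{L+1}$. The last term accounts for the first successful period.

Let $t_i$ be the last period before the $i$-block containing $t$, and let $n_t$ count the indices with $\hat y_i(t)\ne\hat y_i(t_i)$. A change of $\hat y_i$ affects at most $4^i$ of the numbers $n_t$. Hence $\sum_tn_t\le2D_p+4^{L+1}$.

The variables $s_i(t)\hat y_i(t_i)$ are centered and pairwise orthogonal. Indeed, for $i<i'$ the sign $s_i(t)$ is independent of $\big(\hat y_i(t_i),s_{i'}(t),\hat y_{i'}(t_{i'})\big)$. In a successful period, either their sum is at least $\theta L/2$, or $n_t\ge\theta L/4$. By Chebyshev's and Markov's inequalities,

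$$\mathbb E\phi\le\frac4{\theta^2L}+\frac{4\,(2\,\mathbb ED_p+4^{L+1})}{\theta LT_0}\le\eta+\tfrac\pi2\,\mathbb ED_p.$$

Since $0\le V\le1$, inequality (5.4) gives $\mathbb E[e+l]\ge(1-\eta)V\ge(r-\varepsilon)\beta$. This proves (b). ∎

**Proof of Theorem 5.2.** Objectives that alternately force two distinct points show that $B\ge1$. Put $r=\lfloor A\rfloor+1$ and choose $\varepsilon$ with $A(1+\varepsilon)<r-2\varepsilon$. Apply Proposition 5.1 with $2\sqrt nB$ in place of $B$ and with $\lambda=1$. Suppose the resulting game has dimension at most $n$.

Rescale its coordinates so that all weights equal $1$, and place it in $T_oM$. By the compactness argument of Lemma 5.1, the bound $\operatorname{val}(1)\ge(r-2\varepsilon)\beta$ holds when each request $K$ is enlarged to a small neighborhood $U$. With $K^\sigma$ from Lemma 2.2, present the objective

$$f=\frac{\sigma}{\sqrt n\,T}\,\mathbf 1_{X\setminus K^\sigma}\in\mathcal Q(X),$$

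where $T$ is the number of requests.

Conditionally on the rule's own randomness, the points $\sigma^{-1}\log_ox^k$ form a strategy. By (F1), the rule's expected cost is at least $\sigma(r-2\varepsilon)\beta/\sqrt n$. For small $\sigma$, the image of the benchmark under $y\mapsto\exp_o(\sigma y)$ lies in $X$ and has length at most $2\sigma l$. It contributes at most $\sigma A(1+\varepsilon)\beta/\sqrt n$, in expectation, to the right side of (1.1). Playing many independent copies in succession contradicts (1.1).

Hence $n<25A\log_2(2\sqrt nB)+C$, with $C$ depending only on $A$. The stated bound follows. ∎

## 6 Application to Demand Theory

Suppose an agent has upper semicontinuous quasiconcave utilities $u_k:X\to\mathbb R$. Then $f_k=\max u_k-u_k$ belongs to $\mathcal Q(X)$. Theorem 4.1 compares the agent's forgone utility and costs to move with those of an agent who knew all future preferences.

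Theorem 3.1 addresses a different kind of inexactness. Suppose $m$ alternatives are proposed, at most $q$ of them are arbitrarily wrong, and the utility is unknown. We want a stable compromise that is no worse than the worst reliable proposal. Without stability, Helly's theorem provides one when $m>(n+1)q$.

**Corollary 6.1** *Let $X$ have nonempty interior, and let $1\le q<m$. There is a Lipschitz map $\bar y:X^m\to X$ such that*

$$f(\bar y(y_1,\dots,y_m))\le\max_{i\in I}f(y_i)\qquad\text{for all }f\in\mathcal Q(X)\text{ and all }I\text{ with }|I|\ge m-q$$

*if and only if $m>2^nq$.*

**Proof.** If $m>2^nq$, apply Theorem 3.1 with $\alpha=q/m$ to the empirical measure.

Otherwise, give each index $i$ a label $s(i)\in\{\pm1\}^n$, using no label more than $q$ times. The proof of Theorem 5.1(a), applied to the tuples $(y^{a,s(i)})_i$, yields $a$ with $\bar y\notin K_a$. Take $f=\mathbf 1_{X\setminus K_a}$ and $I=\{i:s(i)\ne a\}$. ∎

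For example, if the reliable proposals are inexact proximal steps that do not increase $f$, then their compromise does not increase $f$ either.

## 7 Conclusion and Future Works

On every compact convex set with nonempty interior in an $n$-dimensional Hadamard manifold, $2^n$ is the threshold both for stable quasiconvex averaging and for deterministic decisions with costs to move. For any fixed loss factor, randomized rules still need a movement factor exponential in $n$.

Our upper bounds are existence results. The selections are not constructive, the algorithm uses each $f_k$ in full, and on curved manifolds the constants depend on $X$. Theorem 5.2 does not exclude a randomized rule in $\mathbb R^n$ with $A$ and $B$ both polynomial in $n$, and we leave that question open.
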